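# A SHORT PROOF OF THE APPROXIMATE STABILITY OF THE ARROW-HURWICZ ITERATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Uzawa [13, Theorem 1] studied the Arrow-Hurwicz difference equations for a concave program with continuously differentiable data, a strictly concave maximand, a strictly feasible point, and an optimum. His theorem makes two assertions about small rates of change: the iterates enter and remain in any prescribed neighborhood of the set of saddle-points, and until then their distance from that set never increases.

The second assertion is false in general, so the theorem cannot be proved word for word. Under Uzawa's hypotheses and no others, we shall first prove the first assertion as it stands, and the second up to a factor arbitrarily close to 1. We shall then show that nothing more can be saved: the printed statement holds if and only if none of the restrictions $g_k(x)\ge 0$ is binding at the optimum, and in that case the same proof gives it. Finally, the closing step of the proof will be applied to Uzawa's modified method [13, Theorem 2], whose statement needs no change. His remaining theorems are not treated here.

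The closest earlier work is that of Bin, Notarnicola, and Parisini [1]. They obtain a stronger conclusion, semiglobal exponential stability, for a narrower class of problems, with smooth data and a strongly concave maximand. For a maximand that is only strictly concave, convergence of the *differential* equations is known from Cherukuri, Mallada, and Cortés [2] and Goebel [3]. Stability can be carried from such equations to their discretizations by general results of the kind in [9]. We therefore claim no novelty for the approach to a neighborhood as a fact, nor for noticing that the original argument has a gap. That route, however, needs a solution theory for a discontinuous differential equation, an invariance principle, and an approximation theorem. Elementary arguments are available for averages of the iterates [5, 6], but they do not give the assertion about the iterates themselves.

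The proof below consists of one estimate for a single step, followed by a choice of constants on a compact set. It uses no differential equation, limiting point, second derivative, or uniqueness of the multipliers. It starts from Uzawa's expansion of the squared distance and adds a small cross term. Adding such a term is a familiar device: see [1, 7, 12] for primal-dual methods, and [10] for the general idea, which goes back to Matrosov. The simplification lies in the choice of the term. Ours amounts to measuring distance from a slightly displaced point *that is still non-negative*. Truncation at zero can only shorten this distance, so binding and slack restrictions need not be distinguished.

## 2. The Problem and Its Saddle-Points

Inequalities and maxima of vectors are taken by components, and $|\cdot|$ is the Euclidean norm. Let $f$ and $g=(g_1,\dots,g_m)$ be defined on the non-negative $n$-vectors.

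PROBLEM A. *Maximize $f(x)$ subject to $x\ge 0$ and $g(x)\ge 0$.*

As in [13], we suppose that an optimum $\bar x$ exists and that

(a) *$f,g_1,\dots,g_m$ are concave and continuously differentiable;*

(b) *$g(x^0)>0$ for some $x^0\ge 0$;*

(c) *$f$ is strictly concave.*

Put $\varphi(x,u)=f(x)+u\cdot g(x)$. The Kuhn-Tucker theorem, in the form given in [4, Chapter 3], states that under (a) and (b) a vector is optimum if and only if it is the $x$-component of a saddle-point of $\varphi$ in $x\ge0$, $u\ge0$. By (c) the optimum is unique, so the saddle-points form a non-empty set $\{\bar x\}\times\bar U$.

Since $g(\bar x)\ge0$, a vector $u\ge 0$ lies in $\bar U$ exactly when $u\cdot g(\bar x)=0$ and $\bar x$ maximizes $\varphi(\cdot,u)$. Together these two conditions are equivalent to

$$f(x)+u\cdot g(x)\le f(\bar x)\qquad\text{for all }x\ge0. \tag{1}$$

Thus $\bar U$ is closed, and the choice $x=x^0$ shows that it is bounded. For $z=(x,u)\ge0$ let

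$$V(z)=|x-\bar x|^2+\min_{\bar u\in\bar U}|u-\bar u|^2 .$$

This function is continuous, and each set $\{z\ge 0\mid V(z)\le K\}$ is compact.

We shall displace $\bar x$ in the direction

$$p(u)=\max\{-\bar x,\ \varphi_x(\bar x,u)\}.$$

Each component of $p(u)$ lies between $0$ and the corresponding component of $\varphi_x(\bar x,u)$, and $\varphi_x(\bar x,u)$ is affine in $u$. Hence, with $L$ the operator norm of the matrix $g_x(\bar x)$,

$$\varphi_x(\bar x,u)\cdot p(u)\ge|p(u)|^2,\qquad |p(u)-p(v)|\le L|u-v|. \tag{2}$$

The equation $p(u)=0$ says that $\varphi_x(\bar x,u)\le0$, with equality in the components where $\bar x$ is positive. By concavity, this is the condition for $\bar x$ to maximize $\varphi(\cdot,u)$. Therefore, for $u\ge0$,

$$u\in\bar U\quad\text{if and only if}\quad u\cdot g(\bar x)=0\ \text{ and }\ p(u)=0. \tag{3}$$

## 3. The Arrow-Hurwicz Iteration

Write $F(z)=(\varphi_x(x,u),\,-g(x))$. The iteration with rate of change $\rho>0$ is

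$$z(t+1)=\max\{0,\ z(t)+\rho F(z(t))\},\qquad z(0)\ge0. \tag{I}$$

For $\delta\ge0$ define

$$W(z)=V(z)-2\delta\,(x-\bar x)\cdot p(u).$$

If $\bar u$ is a point of $\bar U$ nearest to $u$, then (2) and (3) give $|p(u)|\le L|u-\bar u|$. Since $2|x-\bar x||u-\bar u|\le V(z)$, it follows that

$$(1-\delta L)V\le W\le(1+\delta L)V. \tag{4}$$

THEOREM 1. *Suppose that Problem A has an optimum and satisfies* (a), (b), (c). *Let $\varepsilon>0$, $K>0$, and $\theta>1$. Then there are $\delta>0$ and $\rho_0>0$ such that every solution of* (I) *with $V(z(0))\le K$ and $0<\rho\le\rho_0$ admits an integer $t_0\ge 0$ for which*

$$W(z(t+1))<W(z(t))\qquad\text{for }0\le t<t_0, \tag{5}$$

$$V(z(t))\le\theta\,V(z(s))\qquad\text{for }0\le s\le t\le t_0, \tag{6}$$

$$V(z(t))\le\varepsilon\qquad\text{for }t\ge t_0. \tag{7}$$

PROOF. We may take $K\ge\varepsilon$. We consider only $\delta$ so small that $\delta\le1$, $\delta L\le\frac12$, and $1+\delta L\le\theta(1-\delta L)$. In particular $V/2\le W\le 3V/2$.

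*A single step.* Let $z'=(x',u')$ be the successor of $z=(x,u)\ge0$. Write $F=F(z)$ and $p=p(u)$, let $\bar u\in\bar U$ be nearest to $u$, and put

$$w=(\bar x+\delta p,\ \bar u).$$

Then $w\ge0$, because $p\ge-\bar x$ and $\delta\le 1$. Truncation at zero does not increase the distance to a non-negative vector. So $|z'-z|\le\rho|F|$, and

$$|z'-w|^2\le|z-w|^2-2\rho F\cdot(w-z)+\rho^2|F|^2. \tag{8}$$

Expanding the two squared distances, we find

$$|z-w|^2=W(z)+\delta^2|p|^2,$$

$$|z'-w|^2\ge W(z')+\delta^2|p|^2+2\delta\,(x'-\bar x)\cdot(p(u')-p).$$

By (2), the last scalar product is at most $(|x-\bar x|+\rho|F|)\,L\rho|F|$ in absolute value. Next, by the concavity of $g$ and by (1) for $\bar u$,

$$
\begin{aligned}
F\cdot(w-z)&=f_x(x)\cdot(\bar x-x)+u\cdot[g(x)+g_x(x)(\bar x-x)]-\bar u\cdot g(x)+\delta\,\varphi_x(z)\cdot p\\
&\ge f_x(x)\cdot(\bar x-x)+u\cdot g(\bar x)+f(x)-f(\bar x)+\delta\,\varphi_x(z)\cdot p .
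\end{aligned}
$$

Substituting in (8), and using $1+2\delta L\le2$, we obtain

$$W(z')\le W(z)-2\rho\,[D(z)+\delta E(z)]+2\rho^2|F(z)|^2, \tag{9}$$

where

$$
\begin{aligned}
D(z)&=[f(x)+f_x(x)\cdot(\bar x-x)-f(\bar x)]+u\cdot g(\bar x),\\
E(z)&=\varphi_x(z)\cdot p(u)-L\,|F(z)|\,|x-\bar x| .
\end{aligned}
$$

The functions $D$ and $E$ are continuous and depend on neither $\delta$ nor $\rho$.

*The constants.* Let $A$ be the compact set $\{z\ge0\mid\varepsilon/6\le V(z)\le3K\}$. Both terms of $D$ are non-negative. If $D(z)=0$ at a point of $A$, then $u\cdot g(\bar x)=0$ and, by (c), $x=\bar x$. As $z$ is not a saddle-point, (3) gives $p(u)\ne0$, and (2) gives $E(z)>0$.

Thus $D$ is positive on the compact part of $A$ where $E\le0$, and so is $D+\delta E$ for small $\delta>0$. On the rest of $A$ we have $D+\delta E\ge\delta E>0$. Fix such a $\delta$, and a number $c>0$ with

$$D+\delta E\ge c\qquad\text{on }A. \tag{10}$$

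Let $M>0$ bound $2|F|^2$ and $2|E|$ on $\{V\le3K\}$, and let

$$0<\rho\le\rho_0=\min\{1,\ c/M,\ \varepsilon/(8M)\}.$$

For $z\in A$, (9) gives $W(z')\le W(z)-c\rho$. For $V(z)<\varepsilon/6$, it gives $W(z')\le\varepsilon/4+\rho M+\rho^2M\le\varepsilon/2$. Since $W\le3K/2$ implies $V\le3K$, we have

$$W(z')\le\max\{\varepsilon/2,\ W(z)-c\rho\}\qquad\text{whenever }W(z)\le3K/2. \tag{11}$$

Now $W(z(0))\le3K/2$, so by induction (11) applies at every step. Hence $W(z(t))$ decreases strictly until, at some finite time $t_0$, it is at most $\varepsilon/2$, and it never exceeds $\varepsilon/2$ afterwards. This proves (5) and (7), and (6) follows from (4) and (5), q.e.d.

## 4. Exact Monotonicity

Uzawa calls (I) *∗-stable* if, for each $z(0)\ge0$ and $\varepsilon>0$, every sufficiently small $\rho>0$ admits a $t_0$ satisfying (7) and satisfying (6) with $\theta=1$. His Theorem 1 asserts this property under (a), (b), (c).

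His choice of $\rho_0$ requires $(\bar x-x)\cdot\varphi_x-(\bar u-u)\cdot\varphi_u$ to be positive away from the saddle-points. But this expression vanishes whenever $x=\bar x$ and $u\cdot g(\bar x)=0$. These are the points at which the term $\delta E$ was needed above, and the difficulty cannot be removed by a different proof.

THEOREM 2. *Suppose that Problem A has an optimum and satisfies* (a), (b), (c). *Then* (I) *is ∗-stable if and only if $g_k(\bar x)>0$ for every $k$.*

PROOF. If $g(\bar x)>0$, then $\bar U=\{0\}$ and $D$ vanishes only at the saddle-point. So (10) holds with $\delta=0$, and the rest of the preceding proof applies with $W=V$ and $\theta=1$.

Suppose instead that $g_k(\bar x)=0$. Since $\bar U$ is bounded, some positive multiple $u$ of the $k$th unit vector lies outside it. As $u\cdot g(\bar x)=0$, (3) gives $p(u)\ne0$. Start at $z(0)=(\bar x,u)$. For every $\rho>0$,

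$$u(1)=u,\qquad x(1)-\bar x=\max\{-\bar x,\ \rho\,\varphi_x(\bar x,u)\}.$$

The last vector has the same zero components as $p(u)$, so it is not zero. Thus $V(z(1))>V(z(0))>0$. If $\varepsilon<V(z(0))$, then (7) forces $t_0\ge1$, and (6) fails for $\theta=1$, q.e.d.

For example, take $f(x)=-(x-2)^2/2$ and $g(x)=1-x$, with saddle-point $(1,1)$. For $0<\rho\le1$ the point $(1,2)$ moves to $(1-\rho,2)$, and $V$ rises from $1$ to $1+\rho^2$.

## 5. The Iteration in the Multipliers Alone

In Uzawa's modified method no cross term is needed, and an inequality of the form (11) holds for the squared distance itself. The argument is the usual one for a subgradient method with fixed step (compare [11]) and is close to Uzawa's own. It is included for completeness.

PROBLEM B. *Maximize $f(x)$ subject to $g(x)\ge0$, where $f$ and $g$ are defined for all $n$-vectors.*

We assume (a), (b), (c), without the sign restriction on $x$, and also

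(d) *for each $u\ge0$, the function $\varphi(\cdot,u)$ attains its maximum.*

The maximum point $x(u)$ is unique by (c). In particular the concave function $f=\varphi(\cdot,0)$ has a single maximum point, so its upper level sets are compact [8, Corollary 8.7.1] and an optimum $\bar x$ exists. As in Section 2, $\bar U$ is non-empty, compact, and described by (1), now with $x$ unrestricted. Put $V(u)=\min_{\bar u\in\bar U}|u-\bar u|^2$ and consider

$$u(t+1)=\max\{0,\ u(t)-\rho\,g(x(u(t)))\},\qquad u(0)\ge0. \tag{II}$$

THEOREM 3 (Uzawa). *Suppose that Problem B satisfies* (a)–(d). *Given $u(0)\ge0$ and $\varepsilon>0$, every sufficiently small $\rho>0$ admits a $t_0$ such that the solution of* (II) *has $V(u(t+1))<V(u(t))$ for $0\le t<t_0$ and $V(u(t))\le\varepsilon$ for $t\ge t_0$. Moreover, $x(u(t))$ eventually stays in any prescribed neighborhood of $\bar x$ if $\rho$ is small enough.*

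PROOF. The function $x(u)$ is continuous. Indeed, fix $v\ge0$ and a sphere about $x(v)$. The inequality $\varphi(y,u)<\varphi(x(v),u)$ holds for all $y$ on the sphere when $u=v$, and hence when $u$ is near $v$. By concavity, $x(u)$ then lies inside the sphere.

The continuous function $h(u)=\varphi(x(u),u)-f(\bar x)$ is at least $u\cdot g(\bar x)\ge0$, and by (1) it is positive outside $\bar U$. Also by (1), $(u-\bar u)\cdot g(x(u))\ge h(u)$ for $\bar u\in\bar U$. Expanding as in (8), with $\bar u$ nearest to $u$, we get for the successor $u'$

$$V(u')\le V(u)-2\rho\,h(u)+\rho^2|g(x(u))|^2 .$$

Let $K=\max\{\varepsilon,V(u(0))\}$. By compactness, $|g(x(u))|^2\le M$ on $\{V\le K\}$ and $h\ge c$ on $\{\varepsilon/2\le V\le K\}$, for some positive $M$ and $c$. If $\rho M\le c$ and $\rho^2M\le\varepsilon/2$, then

$$V(u')\le\max\{\varepsilon,\ V(u)-c\rho\}\qquad\text{whenever }V(u)\le K,$$

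and the first assertion follows as it did from (11). The second follows because $x(u)$ is continuous and equals $\bar x$ on the compact set $\bar U$, q.e.d.
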